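# How Far Process Shadows Can Be Extrapolated: Tight Bounds for Finite-Range Unitary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-time dynamics can be predicted by concatenating the classical shadow of one time step. Recent work [arXiv:2606.12035] demonstrated this for four Trotter steps, but did not determine how the data must grow with the number of steps $K$. We answer this question for an unknown noiseless unitary step of fixed range on a $D$-dimensional lattice of at least $K^D$ qubits. At small constant error and sufficiently large constant range, the worst-case number of snapshots for a local observable is $\Theta(K^{2+D/2})$ for an infinite-temperature correlator, $\Theta(K^{2+D})$ for an input state named after the experiment, and $\Theta(K^{2+2D})$ for all input states at once. We also determine the dependence on the error and the system size, with no logarithmic gaps. The first rate improves on the $O(K^{2+2D}\log K)$ obtained from existing circuit learning, and it is reached before the evolved observable itself can be learned. One family of constant-depth circuits gives all three lower bounds. The results concern sample complexity, not classical running time.

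*Introduction.*—The classical shadow of a process records random product inputs together with random Pauli measurements of the outputs [1,2]. Shadow engineering [3] proposes to combine such records in order to predict processes that were never run. Its dynamical application takes the shadow of one Trotter step $\mathcal E$ and predicts properties of $\mathcal E^K$. We ask how large $K$ can be for a given amount of data.

Some promise on the process is needed. Consider the channels
$$\mathcal E_1(\rho)=\frac{I+\mathrm{Tr}[Z_1\rho]Z^{\otimes n}}{2^n},\qquad \mathcal E_2^\pm(\rho)=\frac{I\pm\mathrm{Tr}[Z^{\otimes n}\rho]Z_1}{2^n}.$$
They satisfy $\mathrm{Tr}[Z_1\mathcal E_2^\pm\mathcal E_1(\rho)]=\pm\mathrm{Tr}[Z_1\rho]$. A snapshot depends on the sign only if all $n$ inputs are $Z$ eigenstates, so prediction takes $\Omega(3^n)$ snapshots. The polynomial bound stated for arbitrary channels in Theorem 2 of Ref. [3] therefore cannot hold in that generality, and we do not use it. We assume instead that the step is a unitary of finite range, as the ideal Trotter step in that experiment is.

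For this class, the best guarantee we know follows from Huang et al. [4], who learn the step to diamond distance $\epsilon$ from $O(n^2\log n/\epsilon^2)$ snapshots. Applied at accuracy $\epsilon/K$ to a light cone of $m$ qubits, their method uses $O(K^2m^2\log m/\epsilon^2)$ snapshots. Extrapolation from a learned continuous-time generator is analyzed in Ref. [5]. Operator shadows [6] estimate dynamical correlators, but require running the full evolution.

We determine the optimal cost for three prediction tasks. The factor $m^2$ is necessary if one predictor must be accurate on every input. It drops to $m$ for any single input, and to $\sqrt m$ for infinite-temperature correlators. Up to a logarithm, the last rate is also the cost of the average-case guarantee used in Refs. [2,3]. Square-root rates are familiar for quadratic functionals [7,8]. Here the target is a polynomial of growing degree in the unknown gates, and the result says that it is no harder to estimate than a quadratic one.

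*Background and notation.*—Place one qubit on each of the $n$ sites of a cube in $\mathbb Z^D$. Let $B_x$ be the set of sites within $\ell_\infty$ distance $r$ of $x$. A unitary $U$ has *range* $r$ if $U^\dagger AU$ is supported on $B_x$ whenever $A$ is supported on $x$. We assume no knowledge of its gates or architecture. Write $O(k)=U^{-k}OU^k$, and let $\tau$ denote the normalized trace.

A snapshot is a pair of product projectors $(\psi,\phi)$. Each input $\psi_x$ is uniform over the six Pauli eigenstates, and we call this distribution $\mathcal D^0$. Each $\phi_x$ is the outcome of measuring qubit $x$ of $U\psi U^\dagger$ in a random Pauli basis.

An observable is *admissible* if its Pauli expansion $O=\sum_Qa_QQ$ has weights $|Q|\le\nu$ and $\sum_Q|a_Q|\le1$. Up to a constant factor, this includes the bounded-degree observables with $\|O\|\le1$ considered in Ref. [3] (see Corollary 12 of Ref. [2]). The parameters $D,r,\nu\ge1$ are fixed, and implied constants may depend on them. The light-cone volume is of order
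$$m=\min(n,K^D).$$

Define $N_{\rm cor}$, $N_{\rm one}$ and $N_{\rm all}$ as the least numbers of snapshots from which a predictor $h$ can achieve, respectively,
$$\mathbb E\,\big|h(P,O)-\tau[P\,O(k)]\big|^2\le\epsilon^2\quad\text{for each }P\text{ with }\|P\|\le1,\tag{1}$$
$$\mathbb E\,\big|h(\rho,O)-\mathrm{Tr}[O(k)\rho]\big|^2\le\epsilon^2\quad\text{for each state }\rho,\tag{2}$$
$$\mathbb E\,\sup_\rho\big|h(\rho,O)-\mathrm{Tr}[O(k)\rho]\big|^2\le\epsilon^2.\tag{3}$$
Each condition must hold for every $U$ of range $r$, every admissible $O$ and every $k\le K$. The expectation is over the data. The state $\rho$ is described classically after the data have been taken.

Our lower bounds cover more general experiments. A *single-use protocol* applies $U$ once per round to an arbitrary probe, possibly entangled with an ancilla, and then measures everything. Its choices may depend on all earlier outcomes. It is a *single-qubit protocol* if the probes are product states and each output qubit is measured separately, once.

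*Extrapolation framework.*—The predictor is built in three stages.

Stage (1) encodes the shadow in local gates. Introduce a formal second register, and let $F_x$ swap site $x$ with its copy $x'$. The operator $W_x=U^\dagger F_xU$ is a Hermitian involution on $B_x\cup\{x'\}$. The $W_x$, together with swaps, form a circuit for $U\otimes U^\dagger$. This identity is due to Arrighi, Nesme and Werner [9], and its use for learning to Ref. [4]. One snapshot gives the unbiased estimate
$$\omega_x=\bigotimes_{y\in B_x}(6\psi_y-2I)\otimes(3\phi_x-I)_{x'}.\tag{4}$$

Stage (2) removes the part of the noise that would accumulate fastest. From three independent batch means $A_1,A_2,A_3$ of $\omega_x$, form
$$\hat W_x=\tfrac12(A_1+A_2+A_3-A_1A_2A_3).\tag{5}$$
This is a multilinear version of the Newton–Schulz step [10]. It is exactly unbiased, and its relative error is traceless to first order.

Stage (3) writes $O(k)$ as a product of the $W_x$ and replaces each layer by estimates from fresh batches. The result is an unbiased operator $\hat O$, which need not be close to $O(k)$. The predictions are $\tau[P\hat O]$ and $\mathrm{Tr}[(\rho\otimes I/2^n)\hat O]$. In the variance of the first, each layer contributes a sum of $O(m)$ nearly traceless local terms. At infinite temperature such a sum grows only as $\sqrt m$.

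*Prediction performance.*—The upper bounds below hold for all $n,K,r\ge1$ and $0<\epsilon<1$. The lower bounds hold for all $n,K\ge1$, provided $r\ge r_0$ and $\epsilon\le\epsilon_0$, where $r_0$ and $\epsilon_0>0$ depend only on $D$.

**Theorem 1 (Correlators).** *Under these conditions,*
$$N_{\rm cor}=\Theta\!\left(K^2\Big(\frac{\sqrt m}{\epsilon}+\frac1{\epsilon^2}\Big)\right).$$
*The upper bound also holds for the out-of-time-order correlator $\tau[P\,O(k)\,P\,O(k)]$. The lower bound holds for all single-qubit protocols.*

**Theorem 2 (Expectation values).** *Under the same conditions,*
$$N_{\rm one}=\Theta(K^2m/\epsilon^2),\qquad N_{\rm all}=\Theta(K^2m^2/\epsilon^2).$$
*Both lower bounds hold for all single-use protocols. The first holds even if Eq. (2) is required only on average over $\rho\sim\mathcal D^0$.*

The last statement implies that learning $O(k)$ in normalized Hilbert–Schmidt norm takes $\Omega(K^2m/\epsilon^2)$ snapshots. Each of its Pauli coefficients can thus be predicted well before the operator can be learned.

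References [2,3] use a weaker criterion, stated for *locally flat* distributions, which are those invariant under single-qubit Clifford gates.

**Corollary (The guarantee of shadow engineering).** *Fix $\epsilon_1,\epsilon_2\in(0,1)$, and let $U$ have range $r$. For a given $k\le K$, let $O^{\rm(low)}$ be the part of $O(k)$ of Pauli weight at most $\kappa=\lceil\log_{1.5}(1/\epsilon_1)\rceil$. From $O(K^2\sqrt m\log(2n/\delta))$ snapshots one obtains, with probability at least $1-\delta$,*
$$\mathbb E_{\rho\sim\mathcal D}\big|h(\rho,O)-\mathrm{Tr}[O(k)\rho]\big|^2\le\epsilon_1+\max(\|O^{\rm(low)}\|^2,1)\,\epsilon_2\tag{6}$$
*for all admissible $O$ and locally flat $\mathcal D$. Suppose that $\epsilon_1,\epsilon_2$ are small enough in terms of $D$, that $\delta\le1/3$, and that $r$ is large enough in terms of $D$ and $\epsilon_1$. Then achieving this for each $k\le K$ requires $\Omega(K^2\sqrt m)$ snapshots. The constants may depend on $\epsilon_1,\epsilon_2$.*

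All proofs are in the Supplemental Material.

*A circuit that saturates the bounds.*—For the bounds to be tight, one local observable must respond to of order $K^D$ unknown angles, and each angle must add up coherently for of order $K$ steps. This must happen under a time-independent rule and at infinite temperature, where no initialized clock or ancilla is available.

Our circuit broadcasts one control bit through a tree of circulating registers. The registers start in arbitrary states and are restored afterwards, as in catalytic computation [11]. Sensor qubits couple weakly to the current in these registers, so each sensor's frame moves slowly and in a way that depends on the control bit. The frames refocus exactly, and the unknown angles are left imprinted on the control qubit.

*Conclusion.*—On a large lattice, and under the conditions above with $\epsilon$ fixed, $N$ snapshots reach a worst-case horizon of order $N^{2/(D+4)}$ for correlators, $N^{1/(D+2)}$ for one input, and $N^{1/(2D+2)}$ for all inputs. No other post-processing of the same data reaches further, although particular models may be easier. Evaluating our predictor directly takes time exponential in $m$. We leave open the corresponding laws for noisy steps and for continuous-time evolution, and whether entangled probes can improve Theorem 1.

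**References**

[1] H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[2] H.-Y. Huang, S. Chen, and J. Preskill, PRX Quantum **4**, 040337 (2023).

[3] T.-C. Tian, D.-T. Jiang, W.-M. Zhu, W.-Y. Liao, H.-W. Li, and H.-L. Huang, *Shadow Engineering of Quantum Processes*, arXiv:2606.12035.

[4] H.-Y. Huang, Y. Liu, M. Broughton, I. Kim, A. Anshu, Z. Landau, and J. R. McClean, *Learning shallow quantum circuits*, arXiv:2401.10095.

[5] D. Stilck França et al., *Learning and certification of local time-dependent quantum dynamics and noise*, arXiv:2510.08500.

[6] S.-H. Chiew, A. Angrisani, and Z. Holmes, *The Complexity of Dynamical Correlators*, arXiv:2607.15493.

[7] P. J. Bickel and Y. Ritov, Sankhyā A **50**, 381 (1988).

[8] A. Anshu, Z. Landau, and Y. Liu, *Distributed quantum inner product estimation*, STOC (2022).

[9] P. Arrighi, V. Nesme, and R. Werner, J. Comput. Syst. Sci. **77**, 372 (2011).

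[10] N. J. Higham, *Functions of Matrices* (SIAM, 2008).

[11] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman, *Computing with a full memory: catalytic space*, STOC (2014).

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009).

---

# Supplemental Material

## I. Extrapolation framework

### A. Encoding the shadow in local gates

Color the sites by their residues modulo $2r+1$. There are $\chi=(2r+1)^D$ colors, and distinct sites of one color have disjoint sets $B_x$.

**Lemma 1 (Gate estimates).** *Use three batches of $\beta\ge1$ snapshots in Eq. (5), and write $\hat W_x=W_x(I+\Delta_x)$. The $\Delta_x$ of one color are mutually independent. For some $u=O(1/\beta)$,*
$$\mathbb E\Delta_x=0,\qquad\mathbb E\|\Delta_x\|^2\le u,\qquad\mathbb E|\tau(\Delta_x)|^2\le u^2.\tag{S1}$$

*Proof.* Expanding in Pauli operators gives
$$W_x=\tfrac12\sum_QU^\dagger Q_xU\otimes Q_{x'},\qquad \omega_x=\tfrac12\sum_{P,Q}3^{|P|+|Q|}\,\mathrm{Tr}[P\psi]\,\mathrm{Tr}[Q\phi_x]\,P\otimes Q_{x'},$$
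where $P$ runs over strings on $B_x$. Given $\psi$, the mean of $3^{|Q|}\mathrm{Tr}[Q\phi_x]$ is $\mathrm{Tr}[U^\dagger Q_xU\psi]$. Moreover,
$$\mathbb E_{\psi\sim\mathcal D^0}\,\mathrm{Tr}[P\psi]\,\mathrm{Tr}[P'\psi]=3^{-|P|}\delta_{PP'}.\tag{S2}$$
Hence $\mathbb E\omega_x=W_x$.

Given $\psi$, the outcomes on the sites of one color have probability $\mathrm{Tr}[\psi\prod_x\frac13U^\dagger\phi_xU]$. This factorizes over the disjoint sets $B_x$. The pairs $(\psi_{B_x},\phi_x)$ are therefore independent, and so are the $\Delta_x$.

Drop the index $x$ and put $d_i=A_i-W$. These errors are independent and centered. Since $\omega_x$ has bounded norm and dimension, $\mathbb E\|d_i\|^2=O(1/\beta)$. Using $W^2=I$,
$$A_1A_2A_3=W+d_1+Wd_2W+d_3+H,$$
where $H=d_1d_2W+d_1Wd_3+Wd_2d_3+d_1d_2d_3$. Thus
$$\Delta=\tfrac12(Wd_2-d_2W)-\tfrac12WH.$$
Independence gives $\mathbb EH=0$ and $\mathbb E\|H\|^2=O(1/\beta^2)$. The commutator is traceless, which proves Eq. (S1). ∎

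### B. Constructing the evolved observable

Let $Q$ be a Pauli string of weight at most $\nu$, and let $\Omega$ contain the sites within distance $rK$ of its support. Then $|\Omega|=O(m)$. Put $F=\prod_{x\in\Omega}F_x$ and $W=\prod_{x\in\Omega}W_x=U^\dagger FU$. For $A$ supported on $\Omega$,
$$WF(A\otimes I)FW=U^\dagger FU(I\otimes A)U^\dagger FU=U^\dagger AU\otimes I.$$
Since $Q(j)$ is supported on $\Omega$ for $j\le K$, iteration gives
$$Q(k)\otimes I=(WF)^k(Q\otimes I)(FW)^k.\tag{S3}$$

The $W_x$ commute, so each $W$ splits into $\chi$ layers of disjoint gates. Give each of the $J=2k\chi$ layers its own three batches of size $\beta=\lfloor N/(6K\chi)\rfloor$, and replace its gates by the $\hat W_x$. This defines $\hat Q$. For an admissible observable, set $\hat O=\sum_Qa_Q\hat Q$.

### C. Variance of the prediction

**Lemma 2 (Products of noisy layers).** *Let $G_0,\dots,G_J$ be fixed operators of norm at most one. Let $\mathsf L_j=\bigotimes_x(I+\Delta_{j,x})$ be a product over at most $M\ge1$ disjoint blocks of qubits. Suppose that all $\Delta_{j,x}$ are independent and satisfy Eq. (S1). Then $\hat G=G_0\mathsf L_1G_1\cdots\mathsf L_JG_J$ has mean $G_0\cdots G_J$, and:*

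*(a) For every state $\rho$, $\mathrm{Var}\,\mathrm{Tr}[\rho\hat G]\le(1+u)^{JM}-1$.*

*(b) If $\Xi=Ju\sqrt M\le1/30$, then $\mathrm{Var}\,\tau(\hat G)\le2Ju+250\,\Xi^2$.*

*Proof.* The mean follows from independence. Put $C_{j,x}=\mathbb E[\Delta_{j,x}\otimes\bar\Delta_{j,x}]$, where the bar denotes complex conjugation. Then $\|C_{j,x}\|\le u$ and $|\tau(C_{j,x})|\le u^2$. Define $\Gamma_j=\bigotimes_x(I+C_{j,x})-I$. Independence gives
$$\mathbb E\big[\hat G\otimes\overline{\hat G}\big]=(G_0\otimes\bar G_0)(I+\Gamma_1)\cdots(I+\Gamma_J)(G_J\otimes\bar G_J).\tag{S4}$$
Expand the product. The term with no $\Gamma_j$ gives the squared modulus of the mean, and the other terms give the variance. Part (a) follows from $\|\Gamma_j\|\le(1+u)^M-1$.

For part (b) we use the norms $\|A\|_p=\tau(|A|^p)^{1/p}$, which increase with $p$. Fix a layer and write
$$\Gamma^{(l)}=\sum_{|\mathcal B|\ge l}\ \bigotimes_{x\in\mathcal B}C_x,$$
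so that $\Gamma=\Gamma^{(1)}$. We claim that for $l\ge1$ and even $p\ge2$ with $pu\sqrt M\le1$,
$$\|\Gamma^{(l)}\|_p\le e\,(pu\sqrt M)^l.\tag{S5}$$

Expand $\|\Gamma^{(l)}\|_p^p$ over tuples $(\mathcal B_1,\dots,\mathcal B_p)$, and let $n_x$ count the sets that contain $x$. The trace of each term factorizes over blocks. The factor of block $x$ has modulus at most $u^2$ if $n_x=1$, and at most $u^{n_x}$ otherwise.

Set $z=(pu\sqrt M)^{-1}\ge1$. Every tuple has $\sum_xn_x\ge lp$, so we may multiply its bound by $z^{\sum_xn_x-lp}$ and then drop the size restriction. This yields
$$\|\Gamma^{(l)}\|_p^p\le z^{-lp}\Big[1+pzu^2+\sum_{i\ge2}\binom pi(zu)^i\Big]^M.$$
Since $pzu=M^{-1/2}\le1$, the inner sum is at most $(pzu)^2=1/M$. Also $Mpzu^2=u\sqrt M\le1$. The right side is therefore at most $e^2z^{-lp}$, which proves Eq. (S5).

*Terms with $p\ge2$ factors $\Gamma_j$.* Round $p$ up to an even number, which is at most $4p/3$. Equation (S5) then gives $\|\Gamma_j\|_p\le4pu\sqrt M$. By Hölder's inequality, these terms contribute at most
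$$\sum_{p\ge2}\binom Jp(4pu\sqrt M)^p\le\sum_{p\ge2}(4e\,\Xi)^p\le237\,\Xi^2$$
to the normalized trace of Eq. (S4).

*Terms with one factor $\Gamma_j$.* By cyclicity, such a term equals $\tau[(G\otimes\bar G)\Gamma_j]$ with $\|G\|\le1$. The part $\Gamma^{(2)}$ contributes at most $\|\Gamma^{(2)}\|_2\le4eMu^2$. The remaining part is $\sum_x\mathbb E|\tau(G\Delta_{j,x})|^2$. Expanding in Pauli strings and using Cauchy–Schwarz,
$$|\tau(G\Delta_{j,x})|^2\le2|\tau(\Delta_{j,x})|^2+2\|\Delta_{j,x}\|^2\sum_{P\ne I\text{ on block }x}|\tau(GP)|^2.$$
Different blocks involve different strings, and $\sum_P|\tau(GP)|^2\le1$. The remaining part is thus at most $2Mu^2+2u$. Summing over the $J$ layers gives at most $2Ju+13\,\Xi^2$. ∎

### D. Upper bounds in Theorems 1 and 2

By Minkowski's inequality it suffices to treat $O=Q$. For $N\ge6K\chi$, Lemma 1 shows that $\hat Q$ and $P\hat Q$ have the form required by Lemma 2, with
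$$J=O(K),\qquad M=O(m),\qquad u=O(K/N).$$

Once $N$ exceeds a constant multiple of $K^2\sqrt m$, Lemma 2(b) gives
$$\mathbb E\big|\tau[P\hat Q]-\tau[PQ(k)]\big|^2=O\!\left(\frac{K^2}N+\frac{K^4m}{N^2}\right).$$
This bounds $N_{\rm cor}$. For the out-of-time-order correlator, apply the same lemma to $P\hat QP\hat Q'$, building the two estimates from separate halves of the data, and extend bilinearly.

Lemma 2(a) gives mean squared error $O(K^2m/N)$ for each state when $N\ge6\chi K^2m$. This bounds $N_{\rm one}$.

For $N_{\rm all}$ we use the plug-in approach of Ref. [4]. Let $A_x$ be the mean of $\omega_x$ over all $N$ snapshots, and put $\tilde W_x=A_x/\max(1,\|A_x\|)$. Then $\|\tilde W_x-W_x\|\le2\|A_x-W_x\|$. Substitute these contractions into Eq. (S3) and telescope. The operator-norm error is at most $4K\sum_{x\in\Omega}\|A_x-W_x\|$, whose root mean square is $O(Km/\sqrt N)$. ∎

## II. A circuit that saturates the bounds

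### A. Broadcasting the control bit

Let $\ell\ge2$ be even, let $L=2\ell$, and let $q\ge1$ be the least power of two with $q\ge D$. A *loop* has $L$ qubits at positions $p\in\{0,\dots,L-1\}$. It is folded along a coordinate axis, with position $p$ at distance $\min(p,L-1-p)$ from its base point. Each loop has a *parent* qubit at its base point.

The loops form a tree:

- Level 0 is a control qubit at the origin. It is the parent of one loop of level 1, along axis 1.
- For $1\le j<D$, each position $0,\dots,\ell-1$ of each level-$j$ loop is the parent of a level-$(j+1)$ loop along axis $j+1$.
- For $D\le j<q$, position 0 of each level-$j$ loop is the parent of one level-$(j+1)$ loop along axis $D$.

The $\ell^{D-1}$ loops of level $q$ are the *leaves*. The whole tree lies in $\{0,\dots,\ell-1\}^D$, with a bounded number of qubits at each point.

One step applies a CNOT from each parent to position 0 of its loop, level by level. It then rotates every loop by $p\mapsto p+1$ modulo $L$. The rotation is the reflection $p\mapsto-1-p$ followed by $p\mapsto-p$, and each reflection is a layer of local swaps. If the control bit is $b$, the step acts on the string $s$ of loop bits by a permutation $\pi_b$. The map $\pi_0$ is linear over $\mathbb F_2$.

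**Lemma 3 (Broadcast).** *The map $\pi_b^{qL}$ adds $b$ to every leaf bit and fixes all other bits. In particular, $\pi_b^{T_0}$ is the identity for $T_0=2qL$.*

*Proof.* In $L$ steps, each circulating bit returns to its position and is the target of exactly one CNOT. A bit of level $j$ thereby gains one initial bit of level $j-1$, plus a linear combination of initial bits of lower levels. Write this map on $(b,s)$ as $I+\mathcal N$. By induction, $\mathcal N^j(b,s)$ vanishes below level $j$ and equals $b$ throughout level $j$. Since $q$ is a power of two, $(I+\mathcal N)^q=I+\mathcal N^q$ over $\mathbb F_2$. ∎

### B. Sensors and their response

On each leaf, place a sensor qubit $y$ beside each position $p=1,\dots,\ell/2$. There are $\mu=\ell^D/2$ sensors. Associate with $y$ the sum over an arc of its leaf,
$$S_y(s)=\sum_{i=p}^{L-1-p}(-1)^{s_i}.$$
The arc avoids position 0 and contains between $\ell$ and $L$ bits. Set
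$$\lambda=\frac1{8\sqrt q},\qquad\gamma=\frac\lambda{\sqrt L},\qquad a=\lambda^4.$$

Let $U_0$ be the step above, followed by the local gate $\exp[-i\gamma(Z_p-Z_{L-p})Z_y/2]$ for each sensor. After the rotation, position $p$ holds the bit that has just entered the arc, and position $L-p$ holds the bit that has just left it. Thus $Z_p-Z_{L-p}$ equals the change in $S_y$. After $t$ steps, sensor $y$ has turned about $Z$ by
$$\varphi^b_t=\gamma\,[S_y(\pi_b^ts)-S_y(s)].$$
Below, $\mathbb E_s$ denotes the uniform average over $s$.

**Lemma 4 (The frames depend on the control).** *For every sensor and every positive multiple $T$ of $T_0$,*
$$\frac1T\sum_{t=1}^T\mathbb E_s\big[\cos\varphi^0_t-\cos\varphi^1_t\big]\ge2a.$$

*Proof.* Write $S=S_y$, and use the $L^2$ norm for uniform $s$. The operator $\Pi_bf=T^{-1}\sum_{t=1}^Tf\circ\pi_b^t$ is the orthogonal projection onto the $\pi_b$-invariant functions. The formula for the cosine of a difference gives
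$$\frac1T\sum_t\mathbb E_s\cos\varphi_t^b=\|\Pi_b\cos\gamma S\|^2+\|\Pi_b\sin\gamma S\|^2.$$

For either $b$, the first term lies between $(\mathbb E_s\cos\gamma S)^2$ and $\mathbb E_s\cos^2\gamma S$. Since $\mathbb E_sS^4\le3L^2$, this interval has length at most $\mathbb E_s(1-\cos\gamma S)^2\le3\lambda^4/4$.

For $b=1$ the second term vanishes, because Lemma 3 gives $S\circ\pi_1^{qL}=-S$.

For $b=0$, linearity makes $S\circ\pi_0^t$ a sum of characters of $s$. Hence $\mathbb E_s[S\cdot S\circ\pi_0^t]$ counts coinciding characters and is nonnegative. For $0\le t<\ell$ it is at least $\ell-t$, since that many bits stay in the arc unchanged. Averaging over one period,
$$\|\Pi_0S\|^2\ge\frac{\ell^2}{2T_0}=\frac L{16q},$$
so $\gamma\|\Pi_0S\|\ge2\lambda^2$. Since $\mathbb E_sS^6\le15L^3$, we also have $\|\sin\gamma S-\gamma S\|\le\lambda^3\le\lambda^2/8$. Therefore $\|\Pi_0\sin\gamma S\|^2\ge(15/8)^2\lambda^4$. The claim follows from $(15/8)^2-3/4\ge2$. ∎

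Let $R(\boldsymbol\theta)=\prod_ye^{-i\theta_yX_y/2}$. Take four overlaid copies of the system, and let $\mathcal C$ move the contents of copy $j$ to copy $j+1$ cyclically. The unknown step is
$$U=\mathcal C\,\big[U_0\otimes R(\boldsymbol\theta)\otimes R(\boldsymbol\theta')\otimes I\big].\tag{S6}$$
In one use of $U$, each unknown angle acts on an otherwise isolated qubit. The power $U^4$ is a tensor product over the copies, and it acts on the first copy as $R(\boldsymbol\theta+\boldsymbol\theta')U_0$.

Put the qubits at each point into a cell of constant side $c$. Then $U$ is a local circuit of constant depth and of range at most some $r_0(D)$. It acts trivially on unused sites.

Choose the largest even $\ell$ with $c\ell\le n^{1/D}$ and $4T_0\le K$. If there is no such $\ell\ge2$, then $m=O(1)$, a case treated in Sec. III B. Otherwise $\mu=\Theta(m)$. Let $T$ be the largest multiple of $T_0$ with $4T\le K$, so that $T\ge K/8$. We take $k=4T$ and $O=X_0$, the Pauli $X$ on the control of the first copy.

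**Lemma 5 (Response).** *If $\boldsymbol\theta+\boldsymbol\theta'=0$, then $O(k)=X_0$. If $\theta_y+\theta_y'=\sigma_y\eta/T$ with $\sigma_y=\pm1$ and $0<\eta\le a/2$, then*
$$O(k)=\sum_s|0\rangle\langle1|\otimes|s\rangle\langle s|\otimes\bigotimes_yV_y(s)+{\rm h.c.},\tag{S7}$$
*where $V_y(s)\in SU(2)$ and $\|V_y-I\|\le\eta$. The real functions $c_y=\tau(V_y)$ and $g_y=-i\,\tau(XV_y)$ satisfy*
$$\tfrac12g_y^2\le1-c_y\le\tfrac12\eta^2,\qquad\sigma_y\,\mathbb E_sg_y\ge\tfrac12a\eta.\tag{S8}$$

*Proof.* Fix $b$ and $s$. After $T$ applications of $R(\boldsymbol\theta+\boldsymbol\theta')U_0$, all bits have returned and $\varphi_T^b=0$. Sensor $y$ has undergone the time-ordered product
$$V_y^b=\prod_{t=T}^1\exp\!\Big[-\frac i2(\theta_y+\theta_y')\big(X\cos\varphi_t^b-Y\sin\varphi_t^b\big)\Big].$$
This gives Eq. (S7) with $V_y=V_y^{0\dagger}V_y^1$, and it proves the first claim.

In the second case, $V_y$ is a product of $2T$ unitaries whose generators have norm $\eta/(2T)$. Hence $\|V_y-I\|\le\eta$, and the first-order expansion has error at most $e^\eta-1-\eta\le\eta^2$. It follows that
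$$\Big|g_y-\frac{\sigma_y\eta}{2T}\sum_t(\cos\varphi^0_t-\cos\varphi^1_t)\Big|\le\eta^2.$$
Lemma 4 gives $\sigma_y\mathbb E_sg_y\ge a\eta-\eta^2\ge a\eta/2$. Finally, elements of $SU(2)$ satisfy $\|V_y-I\|^2=2(1-c_y)$ and $g_y^2\le1-c_y^2\le2(1-c_y)$. ∎

## III. Lower bounds

We use the two-hypothesis and hypercube methods of Le Cam and Assouad [12]. Throughout, $\epsilon_0$ is small enough in terms of $a$ that every stated smallness condition holds, including $\eta\le a/2$. We write sums over outcomes; general outcomes are handled with densities.

### A. Information in the data

**Lemma 6 (Indistinguishability).** *Let $0<\theta\le1$, and consider protocols with $N$ rounds.*

*(a) Suppose two circuits differ only in the sign of one gate $e^{\pm i\theta X/2}$. For any single-use protocol, the transcripts have total variation distance at most $\sqrt N\theta$.*

*(b) In Eq. (S6), take $\boldsymbol\theta=\theta\sigma$ with uniform $\sigma\in\{\pm1\}^\mu$. Let $\mathsf P_\pm$ be the law of the transcript, averaged over $\sigma$, when $\boldsymbol\theta'=\pm\boldsymbol\theta$. For any single-qubit protocol, the total variation distance between $\mathsf P_+$ and $\mathsf P_-$ is at most $\sqrt{2\mu}\,N\theta^2$.*

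*Proof.* Two laws with affinity $\mathcal A=\sum\sqrt{p_+p_-}$ are within total variation distance $\sqrt{1-\mathcal A^2}$. The expectation of $e^{i\theta X}$ in any state has real part $\cos\theta$. Given the past, the outcome laws of one probe under the two signs therefore have affinity at least $\cos\theta$. By induction, the transcripts have affinity at least $\cos^N\theta$. This proves (a).

For (b), first give all $2\mu$ angles independent uniform signs $\sigma_y,\sigma_y'$, and call the resulting transcript law $\mathsf P$. Given the past, each single-qubit outcome depends on at most one sign, and each sign is probed once per round. The posterior therefore remains a product distribution. Denote its means by $\xi_y,\xi_y'$.

The likelihood of a sign pattern relative to $\mathsf P$ is $\prod_y(1+\sigma_y\xi_y)(1+\sigma_y'\xi_y')$. Averaging over $\sigma'=\pm\sigma$ gives $\mathsf P_\pm=\mathsf P\prod_y(1\pm\xi_y\xi_y')$. The affinity of these two laws is
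$$\mathcal A=\mathbb E_{\mathsf P}\prod_y\sqrt{1-\xi_y^2\xi_y'^2}\ \ge\ 1-\sum_y\mathbb E_{\mathsf P}\,\xi_y^2\xi_y'^2.$$

A probe changes only one posterior mean, say from $\xi$ to $\tilde\xi$. Conditionally on the past, Bayes' rule gives
$$\mathbb E\sqrt{1-\tilde\xi^2}=\sqrt{1-\xi^2}\,\sum\sqrt{p_+p_-}\ge\sqrt{1-\xi^2}\cos\theta.$$
By Jensen's inequality, $\mathbb E\tilde\xi^2\le\xi^2+\theta^2$. Let $n_y,n_y'$ count the remaining probes of the two signs. Then $(\xi_y^2+n_y\theta^2)(\xi_y'^2+n_y'\theta^2)$ is a supermartingale that starts at $N^2\theta^4$. Hence $\mathcal A\ge1-\mu N^2\theta^4$, which proves (b). ∎

### B. A bounded light cone

Take $U=e^{\mp i\theta X/2}$ on one qubit and $O=Z$, with $K\theta=\arcsin(8\epsilon)$. The coefficient of $Y$ in $O(K)$ is $\pm8\epsilon$. Each task provides an estimate of this coefficient with mean squared error at most $3\epsilon^2$. For the version averaged over $\mathcal D^0$, the estimate is $3\,\mathbb E_\rho\,h(\rho,O)\mathrm{Tr}[Y\rho]$, by Eq. (S2).

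The sign is thus recovered with probability at least $61/64$. Lemma 6(a) gives $N=\Omega(K^2/\epsilon^2)$. This supplies the second term in Theorem 1, and all lower bounds of both theorems when $m=O(1)$.

### C. Lower bound in Theorem 1

Choose $\eta$ so that $\mu\eta^2=128\epsilon/a^2\le1$. Use the two ensembles of Lemma 6(b) with $\theta=\eta/(2T)$, and consider $f=\tau[X_0O(k)]$.

If $\boldsymbol\theta'=-\boldsymbol\theta$, then $f=1$. If $\boldsymbol\theta'=\boldsymbol\theta$, then Eq. (S7) gives $f=\mathbb E_s\prod_yc_y$. By Eq. (S8), $\sum_y(1-c_y)\le1$. Using $e^{-x}\le1-x/2$ on $[0,1]$, and then Jensen's inequality, we find for every $\sigma$ that
$$f\le1-\frac12\sum_y\mathbb E_s(1-c_y)\le1-\frac14\sum_y(\mathbb E_sg_y)^2\le1-\frac{a^2\mu\eta^2}{16}=1-8\epsilon.$$

A predictor satisfying Eq. (1), thresholded at $1-4\epsilon$, identifies the ensemble with error at most $1/16$. Lemma 6(b) forces $\sqrt{2\mu}\,N\theta^2\ge7/8$. Therefore
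$$N=\Omega(T^2\sqrt\mu/\epsilon)=\Omega(K^2\sqrt m/\epsilon).\qquad∎$$

### D. Lower bounds in Theorem 2

Take $\boldsymbol\theta'=0$ and $\boldsymbol\theta=\sigma\eta/T$ with uniform $\sigma$. Suppose that
$$N\le T^2/(4\eta^2).\tag{S9}$$
By Lemma 6(a), any guess of a given $\sigma_y$ is then wrong with probability at least $1/4$.

*One input.* Choose $\mu\eta^2=600\epsilon^2/a^2\le a/2$. By Eq. (S7), the coefficient of $Y_0X_y$ in $O(k)$ is
$$\alpha_y=-\mathbb E_s\Big[g_y\prod_{y'\ne y}c_{y'}\Big].$$
Equation (S8) gives $|g_y|\le\eta$, and it shows that the product is within $\mu\eta^2/2$ of one. Thus
$$-\sigma_y\alpha_y\ge a\eta/2-\mu\eta^3/2\ge a\eta/4.$$

Define $\hat\alpha_y=9\,\mathbb E_{\rho\sim\mathcal D^0}\,h(\rho,O)\mathrm{Tr}[Y_0X_y\rho]$, and guess $\sigma_y$ from the sign of $-\hat\alpha_y$. A wrong guess implies $|\hat\alpha_y-\alpha_y|\ge a\eta/4$. Equation (S2) and Bessel's inequality give, after averaging over $\sigma$ and the data,
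$$\mathbb E\,\mathbb E_{\rho\sim\mathcal D^0}\big|h-\mathrm{Tr}[O(k)\rho]\big|^2\ge\frac19\sum_y\mathbb E|\hat\alpha_y-\alpha_y|^2\ge\frac{a^2\mu\eta^2}{576}>\epsilon^2.$$
A successful protocol must therefore violate Eq. (S9), so $N=\Omega(K^2m/\epsilon^2)$.

*All inputs.* Choose $\mu\eta=32\epsilon/a\le a/16$. For $w\in\{\pm1\}^\mu$, define a product state $\rho_w$ as follows. In the first copy, the control is in $(I-Y)/2$ and sensor $y$ is in $(I+w_yX)/2$. All other qubits are maximally mixed. Equation (S7) gives
$$f(w):=\mathrm{Tr}[O(k)\rho_w]=\mathrm{Im}\,\mathbb E_s\prod_y(c_y+iw_yg_y).$$
Each factor is within $\eta$ of one. Hence $f(w)$ differs from $\sum_yw_y\mathbb E_sg_y$ by at most $(\mu\eta)^2$.

Let $\hat w$ maximize $h(\rho_w,O)$, and let $e_*$ be the supremum of the prediction error over all states. Then
$$2e_*\ge f(\sigma)-f(\hat w)\ge a\eta\,|\{y:\hat w_y\ne\sigma_y\}|-2(\mu\eta)^2.$$
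Under Eq. (S9), averaging gives
$$2\,\mathbb Ee_*\ge a\mu\eta/4-2(\mu\eta)^2\ge a\mu\eta/8=4\epsilon.$$
This contradicts Eq. (3), so $N=\Omega(K^2m^2/\epsilon^2)$. ∎

## IV. The guarantee of shadow engineering

We use two results of Ref. [2], stated for a Hermitian operator $A=\sum_Pc_PP$. First, for locally flat $\mathcal D$,
$$\mathbb E_{\rho\sim\mathcal D}\,\mathrm{Tr}[A\rho]^2\le\sum_P(2/3)^{|P|}c_P^2.$$
Second, if all strings have weight at most $\kappa$, then $(\sum_P|c_P|^t)^{1/t}\le C_\kappa\|A\|$. Here $t=2\kappa/(\kappa+1)$, and $C_\kappa$ depends only on $\kappa$ (Corollary 11 there). The thresholding below also follows that paper.

*Upper bound.* Fix a constant $\zeta\in(0,1)$. Apply Theorem 1, take medians of $O(\log(2n/\delta))$ repetitions, and use a union bound. With probability at least $1-\delta$, this estimates every $\tau[PQ(k)]$ with $|P|\le\kappa$ and $|Q|\le\nu$ to within $\zeta$. By linearity, the same holds for the low-weight coefficients $\alpha_P$ of $O(k)$, for every admissible $O$.

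Set to zero each estimate of modulus at most $2\zeta$. Call the results $\hat\alpha_P$, and predict $h=\sum_{|P|\le\kappa}\hat\alpha_P\mathrm{Tr}[P\rho]$. Then $|\hat\alpha_P-\alpha_P|\le3\min(\zeta,|\alpha_P|)$. Since $\sum_P\alpha_P^2\le1$, the mean squared error is at most
$$(2/3)^\kappa+9\,\zeta^{2-t}\big(C_\kappa\|O^{\rm(low)}\|\big)^t.$$
A small enough $\zeta$ gives Eq. (6).

*Lower bound.* We modify Sec. III C so that $\|O^{\rm(low)}\|\le1$. Fix an odd $\kappa'>\kappa$, and add $\kappa'-1$ spectators beside every qubit other than the control. On each such block, choose a Clifford unitary that maps the original $X$ and $Z$ to $X^{\otimes\kappa'}$ and $Z^{\otimes\kappa'}$. Let $\mathsf E$ be the product of these unitaries, and use
$$U=\mathcal C\,\big[U_0\mathsf E^\dagger\otimes R(\boldsymbol\theta)\otimes R(\boldsymbol\theta')\otimes\mathsf E\big].$$
The cell size and range now depend on $\kappa$, but $a$ and $\epsilon_0$ do not. The unknown rotations are still isolated, so Lemma 6 applies.

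The new $O(k)$ is the old one conjugated by $\mathsf E$. Every string in it that acts outside the control has weight greater than $\kappa$. Therefore $O^{\rm(low)}=fX_0$, with $f$ as in Sec. III C.

Take $\epsilon=\epsilon_0$ in that section. If Eq. (6) holds for $\mathcal D^0$, then $3\,\mathbb E_\rho\,h(\rho,O)\mathrm{Tr}[X_0\rho]$ is within $\sqrt{3(\epsilon_1+\epsilon_2)}$ of $f$. When this is less than $4\epsilon_0$, the two ensembles are distinguished with probability at least $2/3$. Lemma 6(b) then gives $N=\Omega(K^2\sqrt m)$. For $m=O(1)$, the same argument applies to the example of Sec. III B, which has $\|O^{\rm(low)}\|=1$. ∎
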